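# Singular Structural VAR Representations of Linear Rational Expectations Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when the shocks of a determinate linear rational expectations model are generically fundamental, and when the observables generically follow a singular structural vector autoregression of finite order. The structural coefficients are held fixed, so arbitrary cross-equation restrictions on them are allowed. Only the coefficients of the exogenous ARMA processes are generic. Suppose that no exogenous variable is neutral when fully anticipated. Then each property holds generically for all rich ARMA orders if and only if two conditions are met: news about any $j$ shocks moves the observables in at least $j+1$ directions, and there is no fixed zero in the unit disc or the complex plane, respectively. Rich orders begin at AR(3), at ARMA(2,1) and, if transitory shocks affect the observables, at ARMA(1,1). For lower orders, such as AR(1), further zeros can occur, but each already occurs in a submodel with at most two shocks. For generic blockwise determinate models with exclusion restrictions, in which every forward-looking variable has a lead in its own equation, the conditions reduce to counting disjoint paths in a graph.

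**Keywords:** Stochastic singularity, rational expectations, fundamentalness, zeroless transfer functions

**JEL classification:** C32, C50

## 1 Introduction

Singular structural vector autoregressive (SVAR) models are used to recover $q$ economic shocks from $n>q$ variables. This presupposes that the economy has such a representation. We first recall how this premise is justified for dynamic factor models, and then explain why the justification does not carry over to Dynamic Stochastic General Equilibrium (DSGE) models.

In the factor literature, the basic result is due to Anderson and Deistler (2008). A tall rational transfer function with freely varying state space coefficients generically has no zeros. Its output then follows a finite singular VAR and its shocks are fundamental (Deistler et al., 2010). Forni et al. (2015) give a version in which each entry has its own free coefficients. Tallness is central to the structural analysis of Forni et al. (2009); see Lippi et al. (2023) for a survey.

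For DSGE models, Funovits and Braumann (2021) suggest singular SVARs as a way of dealing with stochastic singularity and study their identifiability, taking the representation as given. The solution of a DSGE model, however, does not have free coefficients. Cross-equation restrictions confine it to a thin set, about which a genericity theorem says nothing. Foresight is known to create zeros (Hansen and Sargent, 1991; Leeper et al., 2013), while forward-looking variables are known to reveal the agents' information (Campbell and Shiller, 1987). The conditions of Fernández-Villaverde et al. (2007) and Ravenna (2007) decide the matter for a given numerical solution, mainly in the square case. They do not say which economic structures produce zeros.

We answer this question by using only the freedom in the exogenous processes. An ARMA(1,1) process has two free coefficients, however large the model. We show that, for almost all such coefficients, zeros have only three sources:

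1. points that are zeros irrespective of the exogenous dynamics, which we call fixed zeros;
2. bottlenecks, i.e. sets of $j$ shocks whose news moves the observables in only $j$ directions;
3. coincidences involving at most two further shocks.

This is Proposition 1. It requires that every exogenous process has an autoregressive part and that none is neutral when fully anticipated. In the absence of bottlenecks, the third source disappears for rich ARMA orders. This gives a necessary and sufficient rank condition in place of the order condition $n>q$ (Proposition 2). Non-invertible exogenous processes are allowed, and the statements on fundamentalness extend to infinite-dimensional models with geometrically decaying news coefficients. For a class of models defined by exclusion restrictions, the condition can be read off a graph without solving the model (Proposition 3).

The proofs combine the theorem of Rado (1942) with a tangent space argument adapted from the classical trisecant lemma (Arbarello et al., 1985, Chapter III). Graph criteria for ranks and zeros are known for backward-looking systems with independent coefficients (van der Woude, 1991; Murota, 2000; Commault et al., 2002). They do not apply directly here, because the coefficients of a rational expectations solution are mutually dependent algebraic functions of the structural ones.

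Section 2 specifies the model. Section 3 collects facts on zeros and introduces fixed zeros and bottlenecks. Section 4 contains the main results and a New Keynesian illustration. The Appendix contains the proofs.

We write $z$ both for a complex variable and for the lag operator, and $[\cdot]_+$ for the part of a Laurent series with non-negative powers. The $k$-th unit vector is $e_k$, and $K_S$ consists of the columns of $K$ with indices in $S$. The normal rank of a matrix function is its largest rank. "Almost all" refers to Lebesgue measure.

## 2 Model

We describe the structural equations, the exogenous processes and the solution, and then define the two properties of interest.

Consider

$$A_{-1}\mathbb E_tx_{t+1}+A_0x_t+\dots+A_px_{t-p}=Bs_t,\qquad y_t=Cx_t,\tag{1}$$

with endogenous variables $x_t\in\mathbb R^d$, exogenous variables $s_t\in\mathbb R^q$ and observables $y_t\in\mathbb R^n$. Longer leads and lagged expectations are accommodated by auxiliary variables. The exogenous variables satisfy

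$$\phi_k(z)s_{k,t}=\theta_k(z)\varepsilon_{k,t},\qquad k=1,\dots,q,\tag{2}$$

where $(\varepsilon_t)$ is white noise with covariance $I_q$ and $\mathbb E_t$ is the projection on its present and past.

The polynomials have degrees at most $r_k\ge1$ and $m_k\ge0$, and $\phi_k(0)=\theta_k(0)=1$. We require $\phi_k(z)\neq0$ for $|z|\le1$, but the roots of $\theta_k$ are unrestricted. Put $\psi_k=\theta_k/\phi_k$, and let $\vartheta=(\vartheta_1,\dots,\vartheta_q)$ collect the free coefficients in (2). The matrices in (1) do not depend on $\vartheta$.

Let $M(z)=A_{-1}z^{-1}+A_0+\dots+A_pz^p$. We assume that the model is *determinate*, i.e. that $x\mapsto[Mx]_+$ is a bijection on square summable power series. Equivalently (see Onatski, 2006; Al-Sadoon, 2018),

$$M(z)=(I_d-Fz^{-1})\,a(z),\tag{3}$$

where $F$ has spectral radius below one and the polynomial matrix $a(z)$ is non-singular for $|z|\le1$. The solution is

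$$y_t=\sum_{h\ge0}N_h(z)\,\mathbb E_ts_{t+h},\tag{4}$$

where $N_h(z)=Ca(z)^{-1}F^hB$ and $z$ also shifts the date of the forecast. Thus $y_t=K(z)\varepsilon_t$ with

$$K(z)e_k=\sum_{h\ge0}N_h(z)e_k\,[z^{-h}\psi_k(z)]_+ .\tag{5}$$

We refer to (1) as the *finite-dimensional model* and work on $\Omega=\mathbb C$.

The *general model* consists only of (2) and (4), with any $N_h(z)=\sum_{l\ge0}N_{h,l}z^l$ such that $\|N_{h,l}\|\le c\lambda^{h+l}$ for some $\lambda<1$. There we work on $\Omega=\{|z|<1/\lambda\}$. The $N_{h,l}$ correspond to the "fake news matrix" of Auclert et al. (2021), so linearized heterogeneous agent models are covered whenever this decay holds. Unless stated otherwise, the results apply to both models.

The shocks are *fundamental* if $\varepsilon_t$ belongs to the closed linear span of $y_t,y_{t-1},\dots$. The model has a *singular SVAR representation* if

$$b(z)y_t=K(0)\varepsilon_t,\qquad \operatorname{rk}K(0)=q,$$

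for a polynomial matrix $b(z)$ with $b(0)=I_n$ which is non-singular for $|z|\le1$. For $n>q$, this is the model analyzed by Funovits and Braumann (2021).

## 3 Zeros of the Reduced Form

We first recall how both properties depend on the zeros of $K$. We then isolate two obstructions which can be computed without reference to the exogenous processes.

Let $K$ be meromorphic with normal rank $q$. Let $\delta_j(z_0)$ be the smallest order at $z_0$ of its $j\times j$ minors, with $\delta_0=0$. The point $z_0$ is a *zero* of $K$ if $\delta_q(z_0)>\delta_{q-1}(z_0)$. By the local Smith–McMillan form, this is equivalent to each of the following:

- $K$ has no left inverse that is holomorphic at $z_0$;
- $Ku$ vanishes at $z_0$ for some holomorphic vector $u$ with $u(z_0)\ne0$.

Away from poles, a zero is a point where the rank drops. Every zero of a submatrix $K_S$ is a zero of $K$.

The shocks are fundamental if and only if $K(z)$ has rank $q$ for all $|z|<1$ (Rozanov, 1967). In the finite-dimensional model, a singular SVAR representation exists if and only if $K$ has normal rank $q$ and no zero in $\mathbb C$ (Anderson and Deistler, 2008; Deistler et al., 2010).

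Suppose that a one-period unit change in $s_k$ is announced $H$ periods ahead. The response of $y$ has the transform $\sum_{h\le H}z^{H-h}N_h(z)e_k$. The responses to news about a set $S$ of shocks therefore span

$$\mathcal N_S(z)=\operatorname{span}\{N_h(z)e_k:\ h\ge0,\ k\in S\}\subseteq\mathbb C^n .$$

We call $\nu(S)=\max_z\dim\mathcal N_S(z)$ the *news rank* of $S$. The maximum is attained outside a discrete set. If $\nu(S)<|S|$ for some $S$, then $K$ is rank deficient everywhere and the shocks are never fundamental. For the rest of this section we suppose that

$$\nu(S)\ge|S|\quad\text{for all }S.\tag{6}$$

Let $\bar\delta_j(z_0)$ be the smallest order at $z_0$ of the $j\times j$ minors of all matrices $(N_{h_1}e_1,\dots,N_{h_q}e_q)$. We call $z_0\in\Omega$ a *fixed zero* if $\bar\delta_q(z_0)>\bar\delta_{q-1}(z_0)$.

**Lemma 1.** *Assume (6), and fix the ARMA orders and a point $z_0\in\Omega$. For almost all $\vartheta$, the matrix $K$ has normal rank $q$, and $z_0$ is a zero of $K$ if and only if it is a fixed zero. If no $N_h$ has a pole at $z_0$, then $z_0$ is a fixed zero if and only if $\dim\mathcal N_S(z_0)<|S|$ for some $S$.*

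A non-empty set $S$ is a *bottleneck* if $\nu(S)=|S|$. The submodel $K_S$ is then effectively square, however many variables are observed. Let $S_0$ be the union of all bottlenecks. Since $\nu$ is submodular, (6) gives $\nu(S_0)=|S_0|$. By maximality,

$$\nu(S_0\cup T)-\nu(S_0)\ge|T|+1\quad\text{for non-empty }T\text{ disjoint from }S_0.\tag{7}$$

## 4 Generic Zerolessness under Structural Restrictions

Lemma 1 treats one point at a time, so it does not detect zeros that move with $\vartheta$. We first locate these for arbitrary structural coefficients. We then specialize to coefficients that are subject only to exclusion restrictions.

### 4.1 Arbitrary Cross-Equation Restrictions

Put $N(z,\rho)=\sum_h\rho^hN_h(z)$ and $\Pi(z)=N(z,1/z)$. The matrix $\Pi$ is the response to fully anticipated changes in $s$. In model (1) it equals $CM(z)^{-1}B$.

**Assumption 1.** No column of $\Pi$ vanishes identically.

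We call shock $k$ *rich* if either

- $r_k\ge2$ and $r_k+m_k\ge3$, or
- $r_k=1$, $m_k\ge1$ and $N_0e_k\not\equiv0$.

The last requirement says that an unanticipated one-period change in $s_k$ affects some observable at some date.

**Proposition 1.** *Let Assumption 1 and (6) hold, and fix any orders $r_k\ge1$, $m_k\ge0$. For almost all $\vartheta$, the zeros of $K$ in $\Omega$ are exactly the fixed zeros together with the zeros of the submatrices $K_{S_0\cup T}$ with $|T|\le2$. If there is no bottleneck, it suffices to take sets $T$ that contain no rich shock.*

In particular, if there is no bottleneck and all shocks are rich, only the fixed zeros remain. The absence of bottlenecks, together with (6), is the rank condition

$$\nu(S)\ge|S|+1\quad\text{for every non-empty }S\subseteq\{1,\dots,q\}.\tag{R}$$

We say that a property holds *generically* if, for every choice of orders that makes all shocks rich, it holds for almost all $\vartheta$.

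**Proposition 2.** *Let Assumption 1 hold.*

*(a) The shocks are generically fundamental if and only if (R) holds and there is no fixed zero in the open unit disc.*

*(b) The finite-dimensional model generically has a singular SVAR representation if and only if (R) holds and there is no fixed zero in $\mathbb C$.*

*(c) If (R) fails, then for all sufficiently large moving average orders the shocks are non-fundamental on a non-empty open set of coefficients $\vartheta$.*

The condition is particularly simple when the observables determine all endogenous variables.

**Corollary 1.** *In model (1), let $C$ and $B$ have full column rank. Then generic fundamentalness and generic existence of a singular SVAR representation are both equivalent to*

$$\operatorname{rk}(B_S,FB_S)>|S|\quad\text{for every non-empty }S.$$

**Remark 1.** It is not necessary to inspect all subsets. By Rado's theorem, (R) holds if and only if, for each $k$, the matrix

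$$\big(N(z,\rho_1)e_1,\dots,N(z,\rho_q)e_q,\ N(z,\rho_0)e_k\big)$$

has rank $q+1$ at some point. In other words, take all shocks to be AR(1) and duplicate one of them with a different persistence. The spectral density of $y$ must then be able to reach rank $q+1$.

**Remark 2.** Proposition 2 does not extend to AR(1) or AR(2) shocks. Let $q=1$, $\beta=1/4$, $u_t=s_t-\mathbb E_{t-1}s_t$ and

$$y_{1,t}=\beta\mathbb E_ty_{1,t+1}+s_{t-1},\qquad y_{2,t}=\beta u_t+u_{t-1}-\beta(\mathbb E_{t-1}s_t-\mathbb E_{t-2}s_t).$$

Then $N(z,\rho)=(z+\beta-\beta\rho z)\,\big((1-\beta\rho)^{-1},\,1-\rho z\big)'$. Assumption 1 and (R) hold, and there is no fixed zero. For $\theta=1$ and $\phi(z)=1-\alpha_1z-\alpha_2z^2$, however,

$$K(z)=(z+\beta-\beta\alpha_1z)\,\big((\phi(z)\phi(\beta))^{-1},\,1\big)'.$$

This has a zero in the unit disc for every stable $\phi$. Almost every moving average term, however small, removes it.

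**Remark 3.** The bound $|T|\le2$ is sharp. Let $N(z,\rho)$ have the columns $(1,\rho,\rho^2)'$ and $(1,\rho+z,(\rho+z)^2)'$. Condition (R) holds and there is no fixed zero. With AR(1) shocks, neither column of $K$ has a zero, but $K$ has one at $\rho_1-\rho_2$.

#### 4.1.1 Illustration

We take the New Keynesian model used by Funovits and Braumann (2021) and replace its white noise disturbances by ARMA processes:

$$\begin{aligned}\pi_t&=\beta\mathbb E_t\pi_{t+1}+\kappa g_t+s_{1,t},\\ g_t&=\mathbb E_tg_{t+1}-\tau(R_t-\mathbb E_t\pi_{t+1}),\\ R_t&=\chi\,\mathbb E_t\pi_{t+1}+s_{2,t}.\end{aligned}$$

Inflation $\pi_t$, the output gap $g_t$ and the interest rate $R_t$ are observed. Here $a(z)=A_0$, $B=(e_1,e_3)$ and

$$F=\begin{pmatrix}\beta&\beta\kappa&-\beta\kappa\tau\\ \tau&1+\kappa\tau&-\tau(1+\kappa\tau)\\ \chi&\chi\kappa&-\chi\kappa\tau\end{pmatrix}.$$

For $\kappa,\tau>0$, both $Fe_1$ and $Fe_3$ have a non-zero second entry. Corollary 1 therefore applies at every such determinate calibration. For almost all ARMA processes with $m_1,m_2\ge1$, the model is a finite singular SVAR in the structural shocks. This includes non-invertible processes, whose shocks could not be recovered even from the history of $s_t$ itself.

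Now let the policy rule respond to current rather than expected inflation, and move the second disturbance to the output equation. There are still three observables and two shocks. But $B=(e_1,e_2)$, and the range of $F$ lies in the span of these columns. The two shocks form a bottleneck, and Proposition 2(c) applies.

For the same reason, if leads occur in only one equation, a shock that enters only that equation violates (R), whichever endogenous variables are observed. This is the mechanism in the tax foresight example of Leeper et al. (2013).

### 4.2 Exclusion Restrictions

We now let each entry of $A_{-1},\dots,A_p$ and $B$ be either zero or free, and we let $C$ select a set $O$ of variables. A variable $x_j$ is *forward-looking* if its lead appears in some equation.

The graph of the model has a vertex for each $s_k$, for each $x_i$, and for the expectation $\xi_j$ of each forward-looking variable. It has an arrow to $x_i$ from every $s_k$, every $\xi_j$ and every $x_j$, $j\ne i$, that enters equation $i$, where $x_j$ may enter at any lag. It also has the arrows $x_j\to\xi_j$. An arrow is *contemporaneous* if it corresponds to a free entry of $B$, $A_{-1}$ or $A_0$; the arrows $x_j\to\xi_j$ are not. Put

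$$U_k=\{s_k\}\cup\{\xi_j:\ \xi_j\text{ can be reached from }s_k\},\qquad U_S=\bigcup_{k\in S}U_k.$$

**Assumption 2.** The diagonal of $A_0$ is free, every forward-looking variable has a lead in its own equation, and every vertex has a path to $O$.

Ordering the strongly connected components of the graph makes $M$ block triangular. The model is *blockwise determinate* if each diagonal block is determinate. This holds on a non-empty open set of coefficients, which contains the points with $A_0$ close to $I_d$ and small leads and lags.

**Proposition 3.** *Let Assumption 2 hold. For almost all blockwise determinate values of the free coefficients, Assumption 1 holds, $\nu(S)$ is the largest number of vertex-disjoint paths from $U_S$ to $O$, and the following are equivalent.*

*(i) The shocks are generically fundamental.*

*(ii) The model generically has a singular SVAR representation.*

*(iii) The graph satisfies both of the following conditions.*

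- *(P1) For every non-empty $S$, there are $|S|+1$ vertex-disjoint paths from $U_S$ to $O$.*
- *(P2) There are $q$ vertex-disjoint paths of contemporaneous arrows ending in $O$, the $k$-th of which starts in $U_k$.*

**Remark 4.** A shock acts as if it entered directly at every expectation it can reach. For example, let all $q$ shocks enter only the equation of one unobserved dividend. Let $n$ observed prices each depend on that dividend and on their own lead. Every path from a shock to a price passes through the dividend, yet $\nu(S)=n$ for all non-empty $S$. The conditions hold precisely when $n>q$.

## 5 Conclusion

Stochastic singularity alone does not make a rational expectations model a singular SVAR. Under Assumption 1, what is needed for generic rich shock processes is the absence of fixed zeros and a surplus of news directions for every set of shocks. No genericity of the structural coefficients is required. When the conditions hold, the identifiability analysis for singular SVARs applies to the model's own shocks.

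For AR(1) and AR(2) shocks, and in the absence of bottlenecks, we reduce the problem to submodels with at most two shocks. We have not determined whether the coincidences of Remarks 2 and 3 can occur for generic coefficients under Assumption 2. Our results also give no bound on the distance from a model with zeros, which matters for estimation.

## Appendix A. Auxiliary Results

For subspaces $E_1,\dots,E_q$, put $E_S=\sum_{k\in S}E_k$. Rado's theorem, in its deficiency form (see Murota, 2000), states that the largest rank of a family $v_k\in E_k$ is

$$\min_S\big(\dim E_S+q-|S|\big).$$

Since minors are multilinear, each $v_k$ may be taken from any set that spans $E_k$. Applying the theorem modulo one vector gives:

$(\ast)$ If $v\neq0$ and $\dim E_S\ge|S|+1$ for all non-empty $S$, then the $v_k$ can be chosen so that $v,v_1,\dots,v_q$ are independent.

A *hypersurface* is a non-empty complex submanifold of codimension one, not necessarily closed. We repeatedly use the fact that a non-zero holomorphic function on a connected open set vanishes only on a null set of real points.

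**Lemma 2.** *Let $\Theta_0,\dots,\Theta_q$ be connected open subsets of complex vector spaces. For $k\ge1$, let $c_k:\Theta_k\to\mathbb C^n$ be holomorphic, and let $E_k$ be the span of its values. Assume that $\dim E_S\ge|S|+1$ for all non-empty $S$. Suppose that $c_1,\dots,c_q$ are dependent at every point of a hypersurface $Z\subset\Theta_0\times\dots\times\Theta_q$. Then, on a non-empty open part of $Z$, one of the following holds.*

*(a) Some $c_k$ vanishes.*

*(b) Two vectors $c_k,c_l$ are proportional. Moreover, for $i=k,l$ we have $\dim E_i\ge3$, while $c_i$ and its first partial derivatives span at most two dimensions at every point of $\Theta_i$.*

*Proof.* Take $Z$ connected. Let $I$ be a minimal set such that $(c_i)_{i\in I}$ is dependent on all of $Z$, and put $j=|I|$. After shrinking $Z$, all proper subfamilies are independent at every point. If $j=1$, then (a) holds, so let $j\ge2$.

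Write $Z$ locally as the graph $\tau=f(\cdot)$ of one coordinate over all the others. By Rado's theorem, $(c_i)_{i\in I}$ is independent on a dense open subset of $\prod_{i\in I}\Theta_i$. Hence $\tau$ is a coordinate of some $\Theta_l$ with $l\in I$. Put $I'=I\setminus\{l\}$.

The function $f$ depends on some coordinate of $\prod_{i\in I'}\Theta_i$. Otherwise these coordinates could vary freely within $Z$ while $c_l\ne0$ stays fixed, contradicting $(\ast)$. The projection of $Z$ on $\Theta_l$ therefore contains an open set.

On $Z$ we have $c_l=\sum_{i\in I'}u_ic_i$ with holomorphic, non-vanishing $u_i$. It follows that $E_l\subseteq E_{I'}$, so

$$\dim E_{I'}=\dim E_I\ge j+1.\tag{8}$$

Differentiating with respect to a coordinate $\sigma$ of $\Theta_i$, $i\in I'$, gives

$$u_i\,\partial_\sigma c_i\equiv(\partial_\sigma f)\,\partial_\tau c_l\pmod{\operatorname{span}(c_k:k\in I')}.$$

Thus the $c_i$, $i\in I'$, and all their first derivatives span at most $j$ dimensions. This holds on an open subset of $\prod_{i\in I'}\Theta_i$, and hence everywhere.

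If $j=2$, this bound and (8) prove (b) for the element $k$ of $I'$. Since $f$ depends on a coordinate of $\Theta_k$, we may solve for that coordinate instead and interchange $k$ and $l$.

Let $j\ge3$, and choose two vectors from each $E_i$, $i\in I'$. By Rado's theorem, the largest possible rank is

$$\min_{S\subseteq I'}\big(\dim E_S+2|I'\setminus S|\big)\ge j+1.$$

Here the empty set gives $2j-2$, the set $I'$ is covered by (8), and every other $S$ gives at least $2j-1-|S|$.

For one $i$ at a time, replace the two vectors by $c_i$ and one of its derivatives at a suitable point. This need not lower the rank. Indeed, work modulo the span of the other vectors. If the image of $E_i$ is a line, then $c_i$ is non-zero somewhere. If the image is larger, the direction of $c_i$ is not constant, so $c_i$ is independent of one of its derivatives somewhere. We obtain rank at least $j+1$, contradicting the bound $j$. ∎

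**Lemma 3.** *Let $\Omega'\subseteq\mathbb C$ and $\Theta\subseteq\mathbb C^D$ be open. Let $Y\subseteq\Omega'\times\Theta$ be the difference of two analytic sets, and let $\Sigma$ be countable. If no section $Y_z$ with $z\notin\Sigma$ contains a hypersurface, then almost every real point of $\Theta$ belongs to none of these sections.*

*Proof.* Write $Y$ as a countable union of connected complex manifolds $X$, and discard those on which $z$ is a constant in $\Sigma$. On each remaining $X$, either $z$ is a constant outside $\Sigma$, or there is a point with $dz\neq0$ and $z\notin\Sigma$. In both cases $\dim X\ge D$ would produce a hypersurface in a section. Hence $\dim X<D$.

By the constant rank theorem and induction on the dimension, the image of $X$ in $\Theta$ is covered by countably many complex submanifolds of dimension below $D$. Each of them meets $\mathbb R^D$ in a null set. ∎

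The next fact is known (Murota, 2000; Belur and Sivasubramanian, 2010), but it also follows at once from these lemmas.

**Lemma 4.** *Let each coefficient of a Laurent polynomial matrix $P(z)$ be either zero or free. Suppose that any $j\ge1$ columns have non-zero entries in at least $j+1$ rows. Then, for almost all coefficients, $P(z)$ has full column rank for every $z\neq0$.*

*Proof.* For fixed $z\ne0$, each column is a linear map from its coefficients onto a coordinate subspace $E_k$. Its kernel has codimension at least two, and its derivatives span $E_k$. This excludes both alternatives of Lemma 2, so Lemma 3 applies. ∎

## Appendix B. Proof of Lemma 1

Allow complex ARMA coefficients with stable $\phi_k$. They form a connected open set $\Theta=\prod_k\Theta_k$. Put $K^\circ=K\operatorname{diag}(\phi_1,\dots,\phi_q)$. By (5),

$$K^\circ e_k=\sum_hp_{k,h}N_he_k,\qquad p_{k,h}=\phi_k[z^{-h}\psi_k]_+=z^{-h}\Big(\theta_k-\phi_k\sum_{i<h}\psi_{k,i}z^i\Big).\tag{9}$$

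The $p_{k,h}$ are polynomials of bounded degree. Their coefficients are holomorphic in $\vartheta_k$ and bounded in $h$, locally uniformly. Thus $K^\circ$ is holomorphic on $\Omega\times\Theta$, after multiplication by $\det a(z)$ in the finite-dimensional model.

For the AR(1) process with coefficient $\rho_k$ we have $p_{k,h}=\rho_k^h$, so $K^\circ e_k=N(z,\rho_k)e_k$. In particular, the values of $K^\circ(z)e_k$ span $\mathcal N_{\{k\}}(z)$ as $\vartheta_k$ varies.

By (9) and multilinearity, every $j\times j$ minor of $K^\circ$ has order at least $\bar\delta_j(z_0)$ at $z_0$. This number is finite by (6) and Rado's theorem. In the AR(1) subfamily, the minors that define $\bar\delta_j$ are the coefficients of distinct monomials in $\rho_1,\dots,\rho_q$. Hence, for some minor of $K^\circ$, the coefficient of $(z-z_0)^{\bar\delta_j(z_0)}$ is a non-zero holomorphic function of $\vartheta$.

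Since all $\phi_k(z_0)$ are non-zero for almost all $\vartheta$, we obtain $\delta_j(z_0)=\bar\delta_j(z_0)$ for all $j$ and almost all $\vartheta$. This proves the first assertion.

If $z_0$ is not a pole, it follows that $z_0$ is a fixed zero exactly when $\bar\delta_q(z_0)>0$. Rado's theorem gives the second assertion. ∎

## Appendix C. Proof of Proposition 1

**Step 1: Exceptional points.** Let $\Sigma$ be the countable set consisting of:

- the roots of $\det a$, in the finite-dimensional model;
- the points where $\dim\mathcal N_S(z)<\nu(S)$ for some $S$;
- the points with $|z|>1$ where a column of $\Pi$ vanishes;
- the points where a column of $N_0$ that is not identically zero vanishes.

All fixed zeros lie in $\Sigma$. By Lemma 1, for almost all $\vartheta$ the zeros of $K$ in $\Sigma$ are exactly the fixed zeros.

Let $\Theta^*\subset\Theta$ be the open set on which each $\phi_k$ has $r_k$ distinct roots, none shared with $\theta_k$ or with another $\phi_l$. It contains almost all real $\vartheta$.

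For $\vartheta\in\Theta^*$ and $z\notin\Sigma$, the point $z$ is a zero of $K_S$ if and only if $K^\circ_S(z)$ is rank deficient. This is clear unless $\phi_k(z)=0$ for some $k\in S$, and such a $k$ is unique. In that case (9) gives

$$K^\circ(z)e_k=\theta_k(z)\Pi(z)e_k\neq0.\tag{10}$$

A null vector $u$ of $K_S^\circ(z)$ is therefore not a multiple of $e_k$. So $\operatorname{diag}(\phi_i)u$ does not vanish at $z$, and it exhibits a zero of $K_S$. Conversely, a holomorphic left inverse of $K^\circ_S$ yields one of $K_S$.

**Step 2: Reduction to two shocks.** Consider the pairs $(z,\vartheta)\in\Omega\times\Theta^*$, omitting the roots of $\det a$. Let $Y$ be the set of pairs at which $K^\circ(z)$ is rank deficient, while $K^\circ_{S_0\cup T}(z)$ has full column rank for every $T$ allowed in the proposition, including $T=\emptyset$. By Step 1 and Lemma 3, it suffices to show that no $Y_z$ with $z\notin\Sigma$ contains a hypersurface $Z$.

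Suppose that one does. On $Z$, the columns of $K^\circ_{S_0}(z)$ form a basis of $\mathcal N_{S_0}(z)$. For $k\notin S_0$, let $c_k(\vartheta_k)$ be the class of $K^\circ(z)e_k$ modulo $\mathcal N_{S_0}(z)$. These classes are dependent on $Z$, and by (7) they satisfy the hypothesis of Lemma 2. Hence a subfamily of at most two of them is dependent somewhere on $Z$. If all $T$ with $|T|\le2$ are allowed, this contradicts the definition of $Y$ and proves the first assertion.

Now let $S_0=\emptyset$. It remains to show that a rich shock $k$ occurs in neither alternative of Lemma 2. We keep $z$ fixed, drop the index $k$ where possible, and write $\zeta$ for the argument of the ARMA polynomials.

Where $\phi(z)\neq0$, equation (5) reads $c=\phi(z)J(\theta/\phi)$ for a linear map $J$. Put

$$v(\rho)=J\Big(\frac1{1-\rho\zeta}\Big)=\frac{N(z,\rho)e_k}{1-\rho z},\qquad |\rho|<1,\ \rho z\neq1.$$

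Its values span $E=\mathcal N_{\{k\}}(z)$, and $\dim E\ge2$. If $r=1$, richness gives $v(0)=N_0(z)e_k\neq0$.

**Step 3: Alternative (b) is impossible.** Here $\dim E\ge3$. For any fixed $w\ne0$, the direction of $v$ modulo $w$ is therefore not constant. Thus $w$, $v(\rho)$ and the derivative $\dot v(\rho)$ are independent for almost all $\rho$. We show that $c$ and its derivatives span three dimensions somewhere, which contradicts (b).

If $r=1$, use the ARMA(1,1) subfamily. By partial fractions, $c$ is proportional to $tv(\rho)+(1-t)v(0)$, with local coordinates $(t,\rho)$. For $t\ne0$, this vector and its derivatives have the same span as $v(0)$, $v(\rho)$ and $\dot v(\rho)$.

If $r\ge2$, use the AR(2) subfamily and put $\gamma(\rho)=\rho v(\rho)$. Then $c$ is proportional to $\gamma(\rho_1)-\gamma(\rho_2)$, and the derivatives of this vector are $\dot\gamma(\rho_1)$ and $-\dot\gamma(\rho_2)$. As $\rho_2\to0$, we have $\gamma(\rho_2)\to0$, while $\rho_2^{-j}\dot\gamma(\rho_2)$ tends to some $w\neq0$ for a suitable $j$. The three limits have the same span as $v(\rho_1)$, $\dot v(\rho_1)$ and $w$. Hence the three vectors are independent for a suitable $\rho_1$ and small $\rho_2\ne0$.

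**Step 4: Alternative (a) is impossible.** Otherwise $c$ vanishes on a hypersurface $Z'\subset\Theta_k$ on which $\phi=\prod_i(1-\rho_i\zeta)$ has distinct roots and is coprime to $\theta$. By (10), $\phi(z)\neq0$ on $Z'$. The $\rho_i$ are local coordinates for $\phi$.

First let $m=0$ and $r\ge3$. With $w_i=\prod_{j\ne i}(\rho_i-\rho_j)^{-1}$, we have

$$\frac1{\phi(\zeta)}=\sum_i\frac{w_i\rho_i^{r-1}}{1-\rho_i\zeta},\qquad \sum_iw_i\rho_i^j=0\quad(0\le j\le r-2).$$

Thus $c=0$ implies $\sum_iw_i\Gamma(\rho_i)=0$, where

$$\Gamma(\rho)=\big(1,\rho,\dots,\rho^{r-2},\ \rho^{r-1}v(\rho)\big).$$

The Taylor expansion at zero shows that the values of $\Gamma$ span $r-1+\dim E\ge r+1$ dimensions. Apply Lemma 2 to $r$ copies of $\Gamma$. Either some $\Gamma(\rho_i)$ vanishes or two of them are proportional. Both are impossible, because the first two entries are $(1,\rho_i)$ and the $\rho_i$ are distinct.

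Now let $m\ge1$, and put $c^{(j)}(\phi)=J(\zeta^j/\phi)$. If $\theta=1+t_1\zeta+\dots+t_m\zeta^m$, then $c=0$ means

$$c^{(0)}+t_1c^{(1)}+\dots+t_mc^{(m)}=0.\tag{11}$$

The vectors $c^{(0)},c^{(1)}$ are independent outside a proper analytic set of $\phi$. Indeed, they have the same span as $v(0),v(\rho)$ in the AR(1) family, and as $v(\rho_1),v(\rho_2)$ in the AR(2) family. Where they are independent, the solution set of (11) is empty or has codimension at least two.

Hence $Z'$ lies over that proper analytic set. By dimension, it contains the product of a hypersurface in $\phi$ and an open set in $(t_1,\dots,t_m)$. All $c^{(j)}$ vanish on this hypersurface, which is impossible in each case:

- For $r=1$, we have $c^{(0)}-\rho c^{(1)}=v(0)\ne0$.
- For $r=2$, we would have $v(\rho_1)=v(\rho_2)=0$ along a curve, although the zeros of $v$ are isolated.
- For $r\ge3$, the vanishing of $c^{(0)}$ was excluded in the case $m=0$. ∎

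## Appendix D. Proof of Proposition 2 and Corollary 1

If (R) holds and all shocks are rich, Proposition 1 shows that for almost all $\vartheta$ the zeros of $K$ are exactly the fixed zeros. Parts (a) and (b) therefore follow from (c).

To prove (c), we may assume (6), since otherwise the shocks are never fundamental. Let $S$ be a minimal bottleneck. Form a matrix $W(z)$ of normal rank $|S|$ from $|S|$ of the columns $N_he_i$, $i\in S$. For all exogenous processes, $K_S=WQ$ with a square meromorphic matrix $Q$. Since $W$ is holomorphic in the unit disc, every zero of $\det Q$ there is a common zero of the maximal minors of $K_S$, and thus a zero of $K$.

Fix $k\in S$. By minimality, $\nu(T)\ge|T|+1$ for all non-empty $T\subseteq S\setminus\{k\}$. By $(\ast)$ and Assumption 1, there are real AR(1) processes for the other shocks in $S$ whose columns, together with $\Pi e_k$, have normal rank $|S|$. Write this matrix as $WQ_\infty$. Choose a circle around zero with radius in $(\lambda,1)$ on which $W$ has full column rank and $\det Q_\infty\ne0$.

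Now take $\psi_k=z^H$. By (5),

$$z^{-H}Ke_k=\sum_{h\le H}z^{-h}N_he_k\longrightarrow\Pi e_k$$

uniformly on the circle. For large $H$, the winding number of $\det Q$ is therefore $H$ plus that of $\det Q_\infty$, and so it is positive.

Fix such an $H$. The winding number is the same for $\psi_k=1+tz^H$ with $t$ large. For any orders with $m_k\ge H$, it is also unchanged by small perturbations of $\vartheta$. By the argument principle, $\det Q$ has a zero in the unit disc on this open set of coefficients. This proves (c).

For Corollary 1, note that $\Pi=CM^{-1}B$ has no zero column and that $\nu(S)=\operatorname{rk}(B_S,FB_S,F^2B_S,\dots)$. This exceeds $|S|$ exactly when $\operatorname{rk}(B_S,FB_S)>|S|$.

It remains to exclude fixed zeros. Let $C^+$ be a left inverse of $C$. The polynomial matrix $aC^+K^\circ$ equals $B$ when all exogenous processes are white noise. At any given $z_0$, it therefore has rank $q$ for almost all $\vartheta$. Then $K$ has a left inverse that is holomorphic at $z_0$, and by Lemma 1 the point $z_0$ is not a fixed zero. ∎

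## Appendix E. Proof of Proposition 3

All statements below hold for almost all blockwise determinate coefficients. Put $M_0(z)=A_0+\dots+A_pz^p$. Let $G$ consist of the columns of $B$ and the non-zero columns of $A_{-1}$, indexed by the vertices $s_k$ and $\xi_j$. Let $V_k$ be the span of the $F^hBe_k$, $h\ge0$, and let $\bar O$ be the set of unobserved variables.

We use the linking theorem (van der Woude, 1991; Murota, 2000). Let $P$ and $G$ have zero or free entries, and let $P$ be square with a free diagonal. Then the generic rank of $CP^{-1}G_U$ is the largest number of vertex-disjoint paths from $U$ to $O$ in the associated graph. Applied to $CM^{-1}Be_k$, this yields Assumption 1.

**Step 1: $V_k$ is the column span of $G_{U_k}$.** Let $D$ be the set of variables that can be reached from $s_k$, and let $f$ of them be forward-looking. For $v\in\mathbb C^D$, the solution of $[Mx]_+=v$ is $x=a^{-1}v$. Solving block by block shows that it is supported on $D$. Hence $a(z)$ and $F=-A_{-1}a(0)^{-1}$ leave $\mathbb C^D$ invariant. Moreover, $F\mathbb C^D=A_{-1}\mathbb C^D$, which shows that $V_k$ lies in the span of $G_{U_k}$.

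The determinant of the restriction $M_{DD}$ has a pole of order exactly $f$ at zero. Indeed, by Assumption 2 the coefficient of $z^{-f}$ contains a product of free diagonal entries. By (3), the restriction of $F$ has $f$ non-zero eigenvalues, counted with multiplicity. Therefore $F^d\mathbb C^D$ has dimension $f$ and equals $A_{-1}\mathbb C^D$.

Any $j\ge1$ rows of $(M_{DD},Be_k)$ have non-zero entries in their own $j$ columns and, by reachability, in one more. By Lemma 4, this matrix has full row rank for all $z\neq0$. In view of (3), the map induced by $F$ on $\mathbb C^D/V_k$ then has no non-zero eigenvalue. Thus $V_k\supseteq F^d\mathbb C^D=A_{-1}\mathbb C^D$, which proves the claim.

**Step 2: News ranks and the point zero.** By Step 1, the matrix

$$M_0a^{-1}=I_d-z^{-1}F-z^{-1}A_{-1}a^{-1}$$

maps $V_k$ into itself, and by continuity it does so at $z=0$. Wherever $a(z)$ and $M_0(z)$ are non-singular, we obtain $a(z)^{-1}V_k=M_0(z)^{-1}V_k$, and hence

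$$\mathcal N_S(z)=\text{column span of }CM_0(z)^{-1}G_{U_S}.\tag{12}$$

The graph associated with (12) lacks the arrows $x_j\to\xi_j$. This does not change the path count, because a path from $U_S$ can be shortened so that it starts at its last expectation vertex, which also lies in $U_S$.

The linking theorem now gives the formula for $\nu(S)$, so (R) is equivalent to (P1). Assume from now on that (P1) holds. At $z=0$, equation (12) and the linking theorem show that zero is a fixed zero if and only if (P2) fails. By Proposition 2, it remains to show that there is no other fixed zero.

**Step 3: Points $z_0\ne0$ that are not eigenvalues of $F$.** Let the matrix $w$ have a free entry in position $(u,k)$ if $u\in U_k$, and zeros elsewhere. Let $L$ have ones in the positions $(\xi_j,x_j)$ and zeros elsewhere. Consider

$$P(z)=\begin{pmatrix}M_0(z)_{\bar O}&G&0\\ -z^{-1}L_{\bar O}&I&-w\end{pmatrix}.$$

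Its rows correspond to all vertices. Its columns correspond to the unobserved vertices and to the $q$ shocks.

Take a non-empty set of columns, consisting of vertices $X$ and shocks $S$. The rows it meets include $X$. The other rows it meets form a set that intersects every path from $X\cup U_S$ to $O$. There are at least $|S|+1$ of them, by (P1) if $S\ne\emptyset$ and by Assumption 2 otherwise.

Lemma 4 therefore applies if the ones in $I$ and $L$ are replaced by free coefficients. These coefficients can be normalized to one by rescaling the corresponding rows and columns, which only rescales free entries of $G$ and $w$. Thus, for almost all $w$, the matrix $P(z)$ has full column rank for every $z\neq0$. So does its Schur complement $(M(z)_{\bar O},Gw)$.

Multiply by $(I_d-F/z_0)^{-1}$, which preserves each $V_k$. We find that $(a(z_0)_{\bar O},v_1,\dots,v_q)$ has full column rank for some, and hence for generic, $v_k\in V_k$.

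Put $v=(v_1,\dots,v_q)$. The equation $ax=vu$ can then be solved for the unobserved components of $x$ and for $u$ in terms of $Cx$, with coefficients holomorphic at $z_0$. So $Ca^{-1}v$ has no zero at $z_0$. By multilinearity, the smallest orders of its minors are the $\bar\delta_j(z_0)$ when $v$ is generic. Hence $z_0$ is not a fixed zero.

**Step 4: Non-zero eigenvalues $z_0$ of $F$.** Here $|z_0|<1$, the matrix $a(z_0)$ is non-singular, and $z_0$ is a root of the determinant $\Delta$ of a diagonal block of $M$. Since this block is determinate, it contains a forward-looking variable.

By (12), (P1) and Rado's theorem, there are $u_k\in U_k$ such that $(M_0(z)_{\bar O},G_{u_1},\dots,G_{u_q})$ has a non-zero maximal minor. Let $\Lambda$ be the product of this minor and $\det M_0$, regarded as a polynomial in $z$ and the free coefficients. If $\Lambda(z_0)\neq0$, then (12) shows that $z_0$ is not a fixed zero.

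The block is strongly connected and has a free diagonal. By Frobenius' theorem (Brualdi and Ryser, 1991, Chapter 9), its determinant is irreducible as a polynomial in its non-zero entries. Over $\mathbb C[z,z^{-1}]$, these entries are part of a linear coordinate system for the free coefficients. Thus $\Delta$ is irreducible as a Laurent polynomial in $z$ and polynomial in the coefficients.

The polynomial $\Lambda$ is homogeneous in the entries of $A_{-1}$, and so are all its factors. In contrast, $\Delta$ contains a product of diagonal coefficients with a lead and one without. Hence $\Delta$ does not divide $\Lambda$. After clearing powers of $z$, their resultant with respect to $z$ is a non-zero polynomial in the coefficients. For almost all coefficients they therefore have no common non-zero root, and $\Lambda(z_0)\neq0$. ∎
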